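# Memory Laws for Exact-Greedy Trees: Sharp Transfer, Instability, and Rank Reversals without Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Song and Ding (2026) explain rank reversals by a tradeoff between variance of order $1/h$ and drift of order $h^2$, where $h$ is the training memory. They transfer this tradeoff to boosted trees with a fixed threshold grid and a split margin, and leave exact-greedy trees unresolved. This paper determines how far the transfer extends. For exact-greedy boosted trees of any fixed size, under smoothness and nondegeneracy conditions, the transfer error is $O(h^{-2/3})$, whereas their perturbation bound has order $h^{-1/6}$. Examples with exact constants show that the exponent $2/3$ is optimal and that the best memory can grow like $\rho^{-3/4}$, rather than $\rho^{-2/3}$, in the drift rate $\rho$. For resampled ensembles the tradeoff fails in sign: their risk approaches its limit from below at rate $h^{-1/3}$. Their optimal memory therefore stays bounded as drift vanishes, and they can lose their lead over ridge regression on i.i.d. data.

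## 1 Introduction

The usual argument for a finite training window is that old observations reduce variance but add bias. Song and Ding (2026) make this precise for ridge regression. They then carry it over to nonlinear models through surrogates with frozen features.

Exact-greedy trees examine every observed threshold (Chen and Guestrin, 2016). They have no split margin, and Song and Ding note that their bound need not decay for such trees. Two questions remain: (1) At what rate, if any, does the risk of an exact-greedy fit approach that of its surrogate? (2) Does the ridge memory law survive?

I answer them in three steps. First, I show that fitted thresholds fluctuate by $h^{-1/3}$ but have bias $O(h^{-2/3})$. Second, I compute the risk in cases that attain this order. Third, I show that instability has the larger order $h^{-1/3}$, so it controls the risk of an ensemble.

The contributions are:

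- **A sharp transfer rate.** The rate is $h^{-2/3}$, without logarithms, for any fixed depth and number of rounds.
- **Limits of the ridge memory law.** A single tree can require a polynomially longer memory than that law prescribes. An ensemble prefers a bounded memory even when nothing drifts.

## 2 Related Work

**Cube-root asymptotics.** Kim and Pollard (1990) developed the general theory. Bühlmann and Yu (2002) and Banerjee and McKeague (2007) applied it to the threshold of a stump, and the limit theory below follows their approach. In a deeper or boosted fit, a greedy threshold need not minimize the final loss. Its error then enters that loss linearly, and the limit law gives only an $o(h^{-1/3})$ risk bound. The sharp rate requires control of the bias.

**Bias of cube-root estimators.** Shi, Lu and Song (2018) bound the bias of general cube-root M-estimators by roughly $h^{-5/12}$. Banerjee, Durot and Sen (2019) study bias in isotonic regression, where Han and Kato (2022) prove Berry–Esseen bounds with logarithmic factors. I know of no earlier $O(h^{-2/3})$ bound for recursively chosen splits. My proof combines invariance, used for Brownian maximizers by Janson (2013) and Pimentel (2014), with a one-observation perturbation in the spirit of Bousquet and Elisseeff (2002).

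**Ensembles and instability.** The identity between ensemble gain and instability goes back to Krogh and Vedelsby (1995). Bühlmann and Yu (2002) and Friedman and Hall (2007) explain how resampling smooths nonlinear estimators. Eaton et al. (2026) bound the disagreement of boosting runs as the number of rounds grows. Dombry and Duchamps (2026) obtain Gaussian fluctuations for boosting with softmax splits. Loog, Viering and Mey (2019) construct distributions on which more data hurts empirical risk minimization. Here more data eventually hurts a tree ensemble under every regular distribution, at an exact rate.

## 3 Transfer, Instability, and Memory

Proofs are in Appendix A.

### 3.1 Exact-greedy fits under drift

Let $(X_i,Y_i)$ be i.i.d. with law $P$ on $[0,1]^d\times[-1,1]$ and $\mathrm EY=0$. The training observation of age $i=1,\dots,h$ is $(X_i,Y_i-\rho i)$, so the intercept drifts at rate $\rho$. The target is $m(x)=\mathrm E[Y\mid X=x]$, and $\|\cdot\|$ is the $L_2(P)$ norm. Write $\mu_h=(h+1)/2$.

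Throughout, $0\le\rho h\le1$. The symbol $O(\cdot)$ is uniform over this range, and $o(\cdot)$ refers to $h\to\infty$ with $\rho h\to0$.

A **replicate** gives the observations i.i.d. weights $w_i\ge0$, independent of the data, with mean 1, variance $v$, and all moments finite. This covers Bernoulli subsampling, the Poisson bootstrap, and the unweighted fit ($v=0$).

The fit starts from $F=0$ and grows $N$ trees of depth $D\ge1$. Let $Q$ be the weighted empirical measure. A cell $A$ is split into $L=A\cap\{x_j\le t\}$ and $R=A\setminus L$ to maximize the gain

$$
\frac{Q[(y-F)1_L]^2}{Q(L)}+\frac{Q[(y-F)1_R]^2}{Q(R)}.\tag{1}
$$

Both children must have positive weight, and a cell with no such split becomes a leaf. Ties go to the smallest $(j,t)$. On each leaf, a finished tree adds $\nu\in(0,1]$ times the weighted mean residual to $F$. If all weights vanish, the forecast is zero.

The **population run** replaces $Q$ by $P$. Let $\mathcal A=\|F-m\|^2$ be its final loss, and put $\omega=1-(1-\nu)^N$. All results assume that $P$ is **regular**:

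- **(R1)** $P$ has a density $p(x,y)$ with respect to $dx\,\pi(dy)$, for some probability measure $\pi$. It is bounded above and away from zero, and has bounded continuous $x$-derivatives of orders one and two.
- **(R2)** At each split of the population run, the gain has a unique maximizer $(j,t)$, with negative second derivative in $t$.
- **(R3)** Population splits in different trees do not share both coordinate and threshold.

Condition (R3) is empty for a single tree.

Let $\mathcal L_M(h)=\mathrm E\|\bar f-m\|^2$, where $\bar f$ averages $M$ replicates with independent weights on the same data. The **surrogate** fits the leaf values of one replicate with its splits frozen at their population values. Its risk is $\mathcal L^0(h)$, and its mean squared distance from that replicate is $\delta_h^2$.

### 3.2 The sharp transfer rate

**Proposition 1 (transfer).** For all $N$, $D$ and $\nu$,

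$$
\boxed{\mathcal L_1(h)=\mathcal A+\omega^2\rho^2\mu_h^2+O(h^{-2/3}),\qquad |\mathcal L_1(h)-\mathcal L^0(h)|=O(h^{-2/3}).}
$$

Moreover, $\mathcal A>0$ and $\delta_h^2=(c+o(1))h^{-1/3}$ for some $c>0$.

Song and Ding's Proposition 4 bounds the transfer error by $2\delta_h\sqrt{\mathcal L^0}+\delta_h^2$, which has order $h^{-1/6}$ here. **The true error is at most of the order of the fourth power of their bound.**

To show that the exponent is optimal, let $B$ be two-sided standard Brownian motion and $T=\arg\max_u\{B(u)-u^2\}$. Put $\tau^2=\mathrm ET^2\approx0.2636$ (Groeneboom and Wellner, 2001).

**Proposition 2 (exact constants).** For the unweighted fit with $N=1$,

$$
\mathcal L_1(h)=\mathcal A+(C+o(1))h^{-2/3}+\omega^2\rho^2\mu_h^2
$$

in each of the following cases.

**(a) Every regular stump.** Let $D=1$. Suppose the population split is $(j,t^0)$, its child means are $c_L,c_R$, and its gain has second derivative $-2\kappa$. With $p_j$ the density of $X_j$, put $s^2=4(c_L-c_R)^2p_j(t^0)\operatorname{Var}(Y\mid X_j=t^0)$. Then

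$$
\boxed{C=\nu(3\nu-2)\,\tau^2(s^4/\kappa)^{1/3}.}
$$

**(b) A linear signal at every depth.** Let $\nu=1$, let $X$ be uniform, and suppose $m(x)=\beta(x_1-\frac12)$ with $\beta>0$ and $\operatorname{Var}(Y\mid X)=\sigma^2$. Then (R2) holds, $\mathcal A=\beta^24^{-D}/12$, and

$$
\boxed{C=\tfrac13\tau^2(1-4^{-D})(16\beta\sigma^2)^{2/3}.}
$$

For an instance of (b) satisfying (R1), take $\beta=1$, $\sigma^2=\frac12$, and $Y\in\{-1,0,1\}$ with $\Pr(Y=\pm1\mid x)=(\sigma^2+m^2\pm m)/2$.

In (a), the coefficient changes sign at $\nu=2/3$, whatever the regular law. Split selection inflates the contrast between the leaves, and this offsets shrinkage.

### 3.3 Instability and ensembles

Up to normalization, Song and Ding's instability has expectation $u_M(h)=\mathrm E\,M^{-1}\sum_{k\le M}\|f^{(k)}-\bar f\|^2$, where the $f^{(k)}$ are the replicates.

**Proposition 3 (ensembles worsen with memory).** Let $v>0$. For all $N$, $D$ and $\nu$, there is $U>0$, given in (A.10), such that for every $M\ge2$,

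$$
u_M(h)=\left(1-\tfrac1M\right)(U+o(1))h^{-1/3}
$$

and

$$
\boxed{\mathcal L_M(h)=\mathcal A-\left(1-\tfrac1M\right)(U+o(1))h^{-1/3}+\omega^2\rho^2\mu_h^2.}
$$

In particular, if $\rho=0$, then $\mathcal L_M(2h)>\mathcal L_M(h)$ for all large $h$. This inequality also holds after rescaling $\bar f$ by the best deterministic scalar at each memory.

Replicates disagree about thresholds, so their average smooths each jump over a width of order $h^{-1/3}$. **More data removes this smoothing, at a cost larger than the gain in estimation accuracy.**

### 3.4 Optimal memory and rank reversal

**Proposition 4 (memory laws).** Let $h^*$ minimize the risk over $1\le h\le1/\rho$, and let $\rho\to0$.

**(a)** In either case of Proposition 2 with $\nu=1$, $h^*\sim(4C/3)^{3/8}\rho^{-3/4}$.

**(b)** For every ensemble in Proposition 3, $h^*$ stays bounded.

| Forecast | Leading sampling term | Optimal memory |
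|---|---|---|
| Frozen features (Song and Ding) | $+h^{-1}$ | order $\rho^{-2/3}$ |
| One tree, as in (a) | $+h^{-2/3}$ | order $\rho^{-3/4}$ |
| Resampled ensemble | $-h^{-1/3}$ | bounded |

In (a), a memory of the ridge order gives risk $\mathcal A+\Theta(\rho^{4/9})$, while the optimum gives $\mathcal A+\Theta(\rho^{1/2})$.

**Proposition 5 (reversal without drift).** Take the law and tree of Proposition 2(b), with $\rho=0$, $v>0$ and $M\ge2$. For every sufficiently large $h_1$, there is a fixed ridge penalty such that the forest beats ridge at memory $h_1$ and loses at every memory $h\ge27h_1$.

This is the direction of Song and Ding's main empirical reversal. **Such a reversal does not by itself identify drift.**

## 4 Conclusion

Under regularity, surrogate transfer extends to exact-greedy boosted trees at rate $h^{-2/3}$, and in general no faster. This error can exceed the surrogate's own variance term, so it changes the memory law. Averaging replicates then reverses the sign of the leading term.

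**Limitations and future work.** The results are asymptotic and concern fixed model size, bounded responses, independent weights, and intercept drift. Condition (R3) is a real restriction for boosting. Fixed histogram grids, which Song and Ding's experiments use, are not covered, and I make no claim about the cause of the reversals in their data. Identifying the $h^{-2/3}$ coefficient for a general fit remains open.

## AI Use Statement

This paper was written by an AI system. It reports no numerical experiments.

## Appendix A: Theoretical Results and Proofs

Section A.1 localizes the fit, Section A.2 bounds its bias, and Section A.3 finds its limit law. Section A.4 proves Propositions 1–5. Write $\epsilon=h^{-1/3}$. Generic constants $c,K>0$ depend only on $P$, $N$, $D$, $\nu$ and the weight law.

### A.1 Localization

**Removing the mean drift.** Put $o_i=\rho(\mu_h-i)$, so that $\sum_io_i=0$ and $|o_i|\le\rho h\le1$. From now on,

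$$
Q=h^{-1}\sum_iw_i\delta_{(X_i,Y_i+o_i)}.
$$

Subtracting a constant from the responses changes all gains at a node equally. Each round absorbs a fraction $\nu$ of what remains of that constant. Hence, unless all weights vanish, the actual forecast is the fit to $Q$ minus $\omega\rho\mu_h$.

**The localized run.** Fix the population split coordinates. Let $\theta$ list the thresholds and leaf values in order of computation. Write $f_\theta$ for the forecast and $\theta^0$ for the population value.

Choose $\gamma>0$ so that, on each coordinate, distinct numbers among $0$, $1$ and the population thresholds are more than $4\gamma$ apart. For a population threshold $t^0$, set

$$
I=[t^0-\gamma,t^0+\gamma],\qquad I^+=(t^0+\gamma,t^0+2\gamma].
$$

The localized run uses the population coordinate and the smallest maximizer of (1) in $I$, with $0/0=0$. Call its output $\hat\theta$. The largest residual at most doubles in each round. Thus all forecasts are bounded, and $\theta$ may be confined to a compact box.

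At any step, let $\eta$ collect the ancestors' thresholds and all parameters of earlier trees. At a split, let $G(\eta,t)$ and $\hat G(\eta,t)$ be the gains under $P$ and $Q$. By (R1) and (R3), the four $P$-moments in (1) are $C^3$ on the parameter box, and the child masses are bounded below.

For $\vartheta=(\eta,t,c_L,c_R)$, define

$$
\psi_\vartheta=1_A\,(c_L-c_R)\{2(y-F)-c_L-c_R\}.
$$

The values $\hat\vartheta$ and $\vartheta^0$ use the empirical and population child means of the residual. Let $P_t[g]=\int gp\,dx_{-j}\,\pi(dy)$, evaluated at $x_j=t$. When $c_L,c_R$ are the $P$-means at $(\eta,t)$, differentiating (1) gives

$$
\partial_tG(\eta,t)=P_t[\psi_\vartheta].\tag{A.1}
$$

**Empirical averages.** The proof uses finitely many families of averages. Each is a finite sum of terms

$$
h^{-1}\sum_iw_ib_i\,a_\vartheta(X_i,Y_i)1_{H_\vartheta}(X_i).
$$

Here $b_i\equiv1$ or $b_i=o_i$, the function $a_\vartheta$ is bounded and uniformly Lipschitz in $\vartheta$, and $H_\vartheta$ is a box cut out by thresholds in $\vartheta$. Terms with $b_i=o_i$ have mean zero. Let $\mathcal D(\vartheta)$ denote any such average minus its mean.

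**Lemma A.1 (uniform fluctuations).** There is a random variable $\Xi\ge1$ with $\mathrm E\Xi^4\le K$ such that, for all these families and all $\vartheta$,

$$
|\mathcal D(\vartheta)|\le\Xi\epsilon^{3/2},\qquad
|\mathcal D(\vartheta)-\mathcal D(\vartheta^0)|\le\Xi\epsilon(\epsilon+|\vartheta-\vartheta^0|).
$$

The first bound also covers the moments in (1) for every candidate $(j,t)$.

*Proof.* I use the maximal inequality of Pollard (1990, Section 7). Suppose independent processes $g_i(\vartheta)$ have envelopes $F_i$. Suppose also that their Euclidean covering numbers, relative to the envelope, are uniformly polynomial under every nonnegative reweighting of the coordinates. Then

$$
\mathrm E\sup_\vartheta\Big|\sum_i(g_i-\mathrm Eg_i)\Big|^q\le K_q\,\mathrm E\Big(\sum_iF_i^2\Big)^{q/2}.\tag{A.2}
$$

The covering condition holds for boxes, for bounded Lipschitz parametric families, and for their sums and products. Taking $F_i=Kw_i$ and $q=4$ gives the first bound.

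For $|\vartheta-\vartheta^0|\le r$, write the increment as

$$
(a_\vartheta-a_{\vartheta^0})1_{H_\vartheta}+a_{\vartheta^0}(1_{H_\vartheta}-1_{H_{\vartheta^0}}).
$$

The covering condition holds uniformly in $r$ with $F_i=Kw_i(r+1_{E_r}(X_i))$, where $E_r$ is the union of the slabs within distance $r$ of a threshold in $\vartheta^0$. For $r\ge1/h$, we have $\mathrm E(\sum_iF_i^2)^2\le K(hr)^2$. The largest increment therefore has $L_4$ norm at most $K\sqrt{r/h}$.

At $r=2^k\epsilon$, this equals $K2^{k/2}\epsilon^2$. On the corresponding dyadic shell, $\epsilon(\epsilon+|\vartheta-\vartheta^0|)\ge2^{k-1}\epsilon^2$. The ratios are summable over $k\ge0$. ∎

Call $\{\Xi\epsilon\le c\}$, for a small constant $c$, the **good event**. Its complement has probability $O(\epsilon^4)$.

**Lemma A.2 (localization).**

1. $|\hat\theta-\theta^0|\le K\Xi\epsilon$, and likewise for $\hat\vartheta$.
2. On the good event, the localized and unrestricted fits to $Q$ agree.
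3. Each empirical child mean or leaf value equals its $P$-counterpart at the fitted thresholds and earlier leaf values, plus a mean-zero term bounded by $K\Xi\epsilon^{3/2}$, plus $O(\Xi^2\epsilon^2)$.

*Proof.* Off the good event, boundedness gives parts 1 and 3. Work on the good event and induct over the parameters.

At a split, put $e=|t-t^0|$. Let $\mathcal D$ be the fluctuation of the four moments in (1), and let $\nabla^0$ be the gradient of (1) in those moments at their population values. Taylor's theorem gives

$$
\begin{aligned}
\hat G(\hat\eta,t)-\hat G(\hat\eta,t^0)
={}&G(\hat\eta,t)-G(\hat\eta,t^0)+\nabla^0\cdot\{\mathcal D(\hat\eta,t)-\mathcal D(\hat\eta,t^0)\}\\
&+O\big(\Xi\epsilon^{3/2}(e+\Xi\epsilon)\big).
\end{aligned}\tag{A.3}
$$

By (R2), the first difference on the right is at most $-ce^2+K\Xi\epsilon e$. At $t=\hat t$ the left side is nonnegative. Lemma A.1 then gives $ce^2\le K\Xi\epsilon e+K\Xi^2\epsilon^2$, so $e\le K\Xi\epsilon$.

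A child mean or leaf value is a smooth ratio of moments. Linearize this ratio, then replace the fitted parameters in the linear term by their population values. Lemma A.1 bounds the resulting error by $O(\Xi^2\epsilon^2)$. This proves parts 1 and 3.

For part 2, note that $b^2/a$ is Lipschitz on each cone $|b|\le Ka$. Hence all candidate gains, including those with tiny children, are within $K\Xi\epsilon$ of their population values. By continuity and (R2), candidates on other coordinates or outside the interior of $I$ fall short of the population maximum by a fixed amount. They are not selected if $c$ is small. ∎

### A.2 The bias of a greedy threshold

**Proposition A.3 (bias).** $\mathrm E[\hat\theta-\theta^0]=O(\epsilon^2)$.

*Proof.* Induct over the parameters. For a leaf value, use Lemma A.2 and Taylor's theorem. Now consider a split on coordinate $j$, and assume the claim for $\hat\eta$.

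By (R3) and the choice of $\gamma$, no search interval on coordinate $j$ used for $\hat\eta$ meets $I\cup I^+$. Moving $X_{ij}$ within $I\cup I^+$ therefore changes neither $\hat\eta$, nor that observation's residual, nor its membership in $A$.

**Step 1: invariance.** Choose a smooth function $\xi$ supported inside $I$ and equal to 1 near $t^0$. Define

$$
S=\frac{\partial_{x_j}\{\xi(x_j)p\}}{p},\qquad G^*=\max_{t\in I}\hat G(\hat\eta,t).
$$

By (R1), $S$ is bounded. The flow of the vector field $\xi$ consists of increasing bijections of $I$ that fix everything outside $I$. Applying the flow to all the $X_{ij}$ preserves the candidate partitions of the sample, and hence preserves $G^*$.

At time zero, the derivative of the transported density is $-Sp$. Differentiating the constant expectation of $G^*$ gives

$$
\sum_i\mathrm E[G^*S(X_i,Y_i)]=0.\tag{A.4}
$$

**Step 2: moving one observation.** Let $\mathcal H_i$ contain all data and weights except $X_{ij}$. Let $g_i(t)$ be the gain curve on $I$ obtained by placing $X_{ij}$ in $I^+$, and let $\tilde t_i$ be its smallest maximizer. Let $\Delta_i(t)$ be the change in this gain when observation $i$ is reassigned to the left of the split. These objects are $\mathcal H_i$-measurable.

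If $X_{ij}\in I$, the actual gain curve is $g_i(t)+\Delta_i(t)1\{X_{ij}\le t\}$. Comparing the two maximizers gives

$$
G^*=g_i(\tilde t_i)+\Delta_i(\tilde t_i)1\{X_{ij}\le\tilde t_i\}+r_i,
$$

where

$$
0\le r_i\le\Delta_i(\hat t)1\{X_{ij}\le\hat t\}-\Delta_i(\tilde t_i)1\{X_{ij}\le\tilde t_i\}.
$$

For $\phi=S$ or $\phi=1_I(x_j)$, define

$$
\Sigma(\phi)=\sum_i\mathrm E\big[\phi(X_i,Y_i)\Delta_i(\hat t)1\{X_{ij}\le\hat t\}\big].
$$

Define $\tilde\Sigma(\phi)$ in the same way with $\tilde t_i$ in place of $\hat t$.

Since $\xi$ vanishes at the ends of $I$, we have $\mathrm E[S(X_i,Y_i)\mid\mathcal H_i]=0$. Thus $g_i(\tilde t_i)$ drops out of (A.4). The bounds on $r_i$ yield

$$
|\tilde\Sigma(S)|\le\|S\|_\infty\{\Sigma(1_I)-\tilde\Sigma(1_I)\}.\tag{A.5}
$$

**Step 3: evaluating the sums.** Put $J_\phi(\vartheta)=P[\phi\,\psi_\vartheta1\{x_j\le t\}]$. I claim that

$$
\Sigma(\phi)=\mathrm EJ_\phi(\hat\vartheta)+O(\epsilon^2),\qquad
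\tilde\Sigma(\phi)=\mathrm EJ_\phi(\hat\vartheta)+O(\epsilon^2).\tag{A.6}
$$

For $X_{ij}\in I\cup I^+$, differentiation of (1) gives

$$
\Delta_i(\hat t)=h^{-1}w_i\psi_{\hat\vartheta}(X_i,Y_i+o_i)+e_i.
$$

The Lipschitz bound always gives $|e_i|\le Kw_i/h$. On the good event, $|e_i|\le Kw_i^2/h^2$: use Taylor's theorem if $w_i/h$ is small, and the Lipschitz bound otherwise. By Hölder's inequality, these errors have total expected size $O(\epsilon^3)$.

Up to this error, $\Sigma(\phi)$ is the expectation of an average from Lemma A.1 evaluated at $\hat\vartheta$. At a fixed $\vartheta$, that average has mean $J_\phi(\vartheta)$. Its centered part satisfies

$$
\mathrm E\mathcal D(\hat\vartheta)=\mathrm E[\mathcal D(\hat\vartheta)-\mathcal D(\vartheta^0)]=O(\epsilon^2).
$$

This proves the first half of (A.6).

For the second half, set

$$
k(t;x,y)=1\{x_j\in I^+\}\,
\frac{\int_0^t(\phi p)(u,x_{-j},y)\,du}{\int_{I^+}p(u,x_{-j},y)\,du}.
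$$

This function is bounded and Lipschitz in $t$. Given $\mathcal H_i$, the variables $k(\tilde t_i;X_i,Y_i)$ and $\phi(X_i,Y_i)1\{X_{ij}\le\tilde t_i\}$ have the same mean. Also, $\tilde t_i=\hat t$ whenever $X_{ij}\in I^+$. Therefore

$$
\tilde\Sigma(\phi)=\sum_i\mathrm E[\Delta_i(\hat t)\,k(\hat t;X_i,Y_i)].
$$

Because $\psi_\vartheta$ is constant in $x_j$ on $I\cup I^+$, we have $P[\psi_\vartheta k(t;\cdot)]=J_\phi(\vartheta)$. The preceding argument applies again and proves (A.6).

**Step 4: the mean first-order condition.** Equations (A.5) and (A.6) imply $\mathrm EJ_S(\hat\vartheta)=O(\epsilon^2)$. Integration in $x_j$ gives

$$
J_S(\vartheta)=\xi(t)P_t[\psi_\vartheta],
$$

which is $C^2$. By part 3 of Lemma A.2, replacing the empirical child means by their $P$-counterparts changes its expectation by $O(\epsilon^2)$. Equation (A.1) and Taylor's theorem now give

$$
\partial_t^2G\;\mathrm E[\hat t-t^0]+\partial_\eta\partial_tG\cdot\mathrm E[\hat\eta-\eta^0]=O(\epsilon^2),
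$$

with derivatives taken at the population values. The second term is $O(\epsilon^2)$ by induction, and $\partial_t^2G<0$. ∎

### A.3 Limit law and forecast distance

For split $k$, let $\psi_k=\psi_{\vartheta^0}$, $s_k^2=P_{t_k^0}[\psi_k^2]$, and $\kappa_k=-\frac12\partial_t^2G$. Condition (R2) forces $c_L\ne c_R$ and a nonconstant $Y$, so (R1) gives $s_k>0$. Using independent two-sided Brownian motions, put

$$
W_k=s_k(B_k+\sqrt v\,B_{k,1}),\qquad W_k'=s_k(B_k+\sqrt v\,B_{k,2}).
$$

**Lemma A.4 (two replicates).** As $h\to\infty$ and $\rho h\to0$, the scaled errors $(\hat\theta-\theta^0)/\epsilon$ of two replicates converge jointly to $(Z,Z')$. Moments of order below four also converge.

The limit is recursive. A leaf component is the linearization of its $P$-counterpart in the earlier components. A threshold component is

$$
Z_k=\arg\max_u\{W_k(u)-\kappa_k(u-\zeta_k)^2\},\qquad
\zeta_k=\frac{\partial_\eta\partial_tG\cdot Z_\eta}{2\kappa_k},\tag{A.7}
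$$

and likewise for $Z'$. For a single replicate,

$$
Z_k=\zeta_k+\{(1+v)s_k^2/\kappa_k^2\}^{1/3}T_k,\tag{A.8}
$$

where the $T_k$ are independent copies of $T$.

*Proof.* Put $t=t^0+\epsilon u$ in (A.3), with $u$ in a bounded interval. Replacing $\hat\eta$ by $\eta^0$ in the noise increment costs $o_P(\epsilon^2)$. Indeed, for $|\eta-\eta^0|=O(\epsilon)$, the difference is supported on a slab of width $O(\epsilon)$. It has size $O(\epsilon w_i)$ except where this slab meets a slab on another coordinate. Its envelope has mean square $O(\epsilon^2)$, so (A.2) bounds the cost by $O_P(\epsilon^{5/2})$.

After division by $\epsilon^2$, the remaining noise is

$$
\epsilon^{-2}(Q-P)\big[\psi_k\,(1\{x_j\le t^0+\epsilon u\}-1\{x_j\le t^0\})\big].
$$

The envelopes of its summands satisfy $\sum_i\mathrm EF_i^2=O(1)$ and $\sum_i\mathrm EF_i^4\to0$. Its covariances converge locally uniformly to those of $W_k,W_k'$, because $\mathrm Ew^2=1+v$, $\mathrm Eww'=1$, and $\max_i|o_i|\to0$. Covariances between different splits tend to zero, since their supports overlap with probability $O(\epsilon^2)$.

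These facts and the covering condition are the hypotheses of the functional central limit theorem of Pollard (1990, Theorem 10.6). It gives joint weak convergence, uniformly on compact intervals.

By induction, the rescaled criterion converges to that in (A.7), up to a constant. Brownian motion minus a parabola has an almost surely unique maximizer (Kim and Pollard, 1990). Lemma A.2 gives tightness and bounded fourth moments, so the maximizers and their lower moments converge.

Finally, $\zeta_k$ is independent of $W_k$. Stationary increments and Brownian scaling give (A.8). ∎

Let $\Lambda_k$ be the integral, under $P_{t_k^0}$, of the squared jump of $f_{\theta^0}$ over the face created by split $k$. At a bottom-level split the jump has size $\nu|c_L-c_R|$, so $\Lambda_k>0$.

**Lemma A.5 (distance).** If $\theta$ and $\theta'$ are within distance $r$ of $\theta^0$, then

$$
\|f_\theta-f_{\theta'}\|^2=\sum_k\Lambda_k|t_k-t_k'|+O(r^2).
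$$

*Proof.* By boundedness, assume $r<\gamma$. Points within $r$ of two distinct population hyperplanes have probability $O(r^2)$.

Splits on one hyperplane belong to one tree by (R3), and their cells are disjoint. At each remaining point, at most one split can therefore route the point differently. If none does, the forecasts differ by $O(r)$. If split $k$ does, the point lies between $t_k$ and $t_k'$, and the forecasts differ by the corresponding jump plus $O(r)$. Integrate, using the Lipschitz continuity of $p$. ∎

### A.4 Risk and memory

**Proof of Proposition 1.** Proposition A.3 and Lemma A.2 give $\mathrm E\varphi(\hat\theta)=\varphi(\theta^0)+O(\epsilon^2)$ for every $C^2$ function $\varphi$. By (R1) and (R3), this applies to $Pf_\theta$, $\langle m,f_\theta\rangle$, and $\|f_\theta\|^2$.

Since $Pm=Pf_{\theta^0}=0$, restoring the mean drift gives

$$
\mathcal L_1(h)=\mathrm E\|f_{\hat\theta}-m\|^2+\omega^2\rho^2\mu_h^2+O(\rho h\epsilon^2+\epsilon^4).\tag{A.9}
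$$

The first term is $\mathcal A+O(\epsilon^2)$.

On the good event, the surrogate's leaf values are smooth functions of finitely many averages over fixed boxes. Their bias and mean squared error are thus $O(1/h)$, and

$$
\mathcal L^0(h)=\mathcal A+\omega^2\rho^2\mu_h^2+O(1/h).
$$

Lemmas A.4 and A.5 give $\delta_h^2/\epsilon\to\sum_k\Lambda_k\mathrm E|Z_k|>0$. Finally, $\mathcal A>0$ because $m$ is continuous and $f_{\theta^0}$ has a jump. ∎

**Proof of Proposition 2.** By (A.9), it suffices to expand the expected loss of $f_{\hat\theta}$.

**(a)** For each fitted leaf $A$, let $c_A$ be its $P$-mean and $c_A+e_A$ its empirical mean. The loss is exactly

$$
\|m\|^2-\nu(2-\nu)G(\hat t)-2\nu(1-\nu)\sum_AP(A)c_Ae_A+\nu^2\sum_AP(A)e_A^2.
$$

The last term has mean $O(\epsilon^3)$. Write $Z$ for the limiting threshold error, and put $b=\kappa\mathrm EZ^2=\tau^2(s^4/\kappa)^{1/3}$. Then

$$
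\mathrm EG(\hat t)=G(t^0)-(b+o(1))\epsilon^2.
$$

On the good event, $P(A)e_A=(Q-P)[(y-c_A)1_A]+O(\Xi^2\epsilon^3)$. Up to a mean-zero term and an error of mean $o(\epsilon^2)$, the quantity $2\sum_AP(A)c_Ae_A$ therefore equals

$$
(Q-P)\big[\{\psi_{\vartheta^0}-(c_L^2-c_R^2)\}\,(1\{x_j\le\hat t\}-1\{x_j\le t^0\})\big].
$$

Apply the functional limit in Lemma A.4 also with the constant function in place of $\psi_{\vartheta^0}$. The resulting Brownian motion is independent of $W$, because their covariance rate is $P_{t^0}[\psi_{\vartheta^0}]=G'(t^0)=0$. Its value at $Z$ has mean zero.

The display is bounded by $K\Xi^2\epsilon^2$, so its mean is $(\mathrm EW(Z)+o(1))\epsilon^2$. The identity

$$
\mathrm E\max_u\{B(u)-u^2\}=3\mathrm ET^2
$$

(Groeneboom, 2011; Janson, 2013) gives $\mathrm EW(Z)=4b$. Thus

$$
C=\nu(2-\nu)b-4\nu(1-\nu)b=\nu(3\nu-2)b.
$$

**(b)** Consider a cell whose $x_1$-interval has length $\ell$. A split at distance $z$ from its left end has gain $\beta^2\ell z(\ell-z)/4$, up to an additive constant. Other coordinates add nothing to that constant.

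The midpoint is therefore the unique maximizer, with $\kappa_k=\beta^2\ell/4$ and $s_k=\beta\ell\sigma$. By (A.8), each limiting threshold error is the average of its cell's endpoint errors plus $\alpha T_k$, where $\alpha=(4\sigma/\beta)^{2/3}$.

A cell with limiting length error $e$ thus has children with length errors $e/2\pm\alpha T_k$. Let $E_n$ be the expected sum of squared length errors at depth $n$. Then $E_0=0$ and $E_{n+1}=E_n/2+2^{n+1}\alpha^2\tau^2$, so

$$
E_D=\tfrac13\,2^{2-D}(4^D-1)\alpha^2\tau^2.
$$

With exact leaf means, the loss is $(\beta^2/12)\sum_A\ell_A^3$. Estimating those means adds $O(\epsilon^3)$ in expectation. Expand about $\ell_A=2^{-D}$. The linear term vanishes because the lengths sum to 1, and the quadratic term gives

$$
C=\tfrac14\beta^22^{-D}E_D=\tfrac13\tau^2(1-4^{-D})(16\beta\sigma^2)^{2/3}.\qquad∎
$$

**Proof of Proposition 3.** Expanding squares gives

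$$
\mathcal L_M=\mathcal L_1-u_M,\qquad
u_M=\tfrac12\left(1-\tfrac1M\right)\mathrm E\|f^{(1)}-f^{(2)}\|^2.
$$

Proposition 1 and Lemmas A.4–A.5 yield both expansions, with

$$
U=\tfrac12\sum_k\Lambda_k\,\mathrm E|Z_k-Z_k'|.\tag{A.10}
$$

To see that $U>0$, take a bottom-level split $k$ and condition on all Brownian motions except $B_{k,1}$. This fixes $Z_k'$. Suppose $Z_k=Z_k'$ with conditional probability one. By the Cameron–Martin theorem, this would remain true after adding any smooth compactly supported bump, vanishing at zero, to $B_{k,1}$. Since $v>0$, a sufficiently high bump away from $Z_k'$ moves the maximizer with positive probability. This is a contradiction.

Now let $\rho=0$. The best deterministic rescaling has risk $\|m\|^2-(\mathrm E\langle m,\bar f\rangle)^2/\mathrm E\|\bar f\|^2$. Here

$$
\mathrm E\langle m,\bar f\rangle=\langle m,f_{\theta^0}\rangle+O(\epsilon^2),\qquad
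\mathrm E\|\bar f\|^2=\|f_{\theta^0}\|^2-u_M+O(\epsilon^2).
$$

Each population round reduces the loss, so $\langle m,f_{\theta^0}\rangle>0$. The rescaled risk therefore also has a negative leading term of order $h^{-1/3}$. ∎

**Proof of Proposition 4.**

**(a)** At the stated memory, the risk is $\mathcal A+O(\rho^{1/2})$.

Every realized tree has loss at least $\mathcal A$. In case (a) of Proposition 2, this holds because the population stump is optimal. In case (b), the forecast takes at most $2^D$ values, and equal intervals optimally quantize a uniform variable.

If $h$ stays bounded, then with probability bounded below all covariates lie in $[0,e]^d$, for any fixed $e>0$. The forecast is then constant on $(e,1]^d$. Its loss is at least $\|m\|^2-O(e)$, which exceeds $\mathcal A$ for small $e$. Hence $h^*\to\infty$.

Proposition 1 now forces $\rho h^*\to0$. By Proposition 2, the excess risk at both $h^*$ and the stated memory is $(1+o(1))(Ch^{-2/3}+\rho^2h^2/4)$. After the substitution $h=z\rho^{-3/4}$, the main factor is $\rho^{1/2}(Cz^{-2/3}+z^2/4)$. This diverges at both ends and has the unique minimizer $z=(4C/3)^{3/8}$.

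**(b)** Proposition 3 provides a fixed $h_1$ and $c>0$ such that $\mathcal L_M(h_1)\le\mathcal A-c$ for all small $\rho$. Proposition 1 and Lemmas A.2 and A.5 give $\mathcal L_M(h)\ge\mathcal A-Kh^{-1/3}$ whenever $\rho h\le1$. Thus $h^*\le(K/c)^3$. ∎

**Proof of Proposition 5.** Fit ridge to the centered predictors $x_j-\frac12$, adding $\lambda$ times the squared coefficient norm to the mean squared error. For $\lambda$ in a compact subset of $(0,\infty)$, the estimate is a Lipschitz function of bounded sample means. Its risk is therefore, uniformly in such $\lambda$,

$$
R(\lambda)+O(h^{-1/2}),\qquad
R(\lambda)=\frac{\beta^2}{12}\left(\frac{12\lambda}{1+12\lambda}\right)^2.
$$

Since $0<\mathcal A<\beta^2/12$, for large $h_1$ we can choose $\lambda$ in a fixed compact set with

$$
R(\lambda)=\mathcal A-\tfrac12g,\qquad g=\left(1-\tfrac1M\right)Uh_1^{-1/3}.
$$

Ridge then has risk $\mathcal A-(\frac12+o(1))g$ at every $h\ge h_1$. By Proposition 3, the forest has risk $\mathcal A-(1+o(1))g$ at $h_1$, and risk at least $\mathcal A-(\frac13+o(1))g$ at every $h\ge27h_1$. ∎
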